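# Robust Reinforcement Learning with Delayed Observations: Two Steps of Delay Make the Robust Value Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model uncertainty and observation delay both make simulator-trained policies fail after deployment. Each can be handled by finite dynamic programming. We show that their combination cannot. Consider a finite $(s,a)$-rectangular robust MDP whose agent sees every state exactly, but two steps late. We prove that no algorithm can distinguish an optimal long-run robust cost of at most $\epsilon$ from one of at least $1-\epsilon$, even when the nominal kernel is known. This holds at every fixed radius for KL balls, $\chi^2$ balls, and $R$-contamination restricted to neighboring states. For the last model, a delay of one step is still solvable. The result also holds without delay if the sensor errs with an arbitrarily small probability. In contrast, for the unrestricted $R$-contamination model of Wang and Zou (2021) and for total variation balls, a near-optimal policy can be learned from one nominal trajectory whose length depends on neither the delay nor the discount factor. Even for unrestricted contamination, exact comparison of the robust value with a threshold is undecidable at every fixed discount factor.

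## 1 Introduction

A robust Markov decision process (MDP) guards against an inaccurate simulator by letting nature choose each transition law from an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Wang and Zou (2021) showed that this protection can be nearly free. Under $R$-contamination, their robust Q-learning algorithm uses one nominal trajectory, needs no condition on the discount factor, and matches the sample bound then known for ordinary Q-learning. They proposed KL, Wasserstein and total variation sets as the next cases to study.

This theory assumes that the deployed agent sees the current state. Physical systems have latency, which robust RL benchmarks now treat as a source of deployment shift (X. Chen et al., 2026). Without model uncertainty, a delay of $d$ steps is removed by appending the last $d$ actions to the last observed state. With model uncertainty, the same construction lets nature see actions that have not yet been taken, so it solves a more pessimistic problem. Still, nothing stays hidden for more than $d$ steps, and one may expect some larger finite construction to work.

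We show that in general none does, and that the outcome depends on the uncertainty set. Our contributions are as follows.

- For *local* uncertainty sets, which include KL and $\chi^2$ balls, the long-run robust cost under a delay of two steps admits no nontrivial approximation by any algorithm (Theorem 1). The first action of a near-optimal policy is also uncomputable. In particular, the value of a finite zero-sum stochastic game with bounded information lag cannot be approximated.
- The same holds with no delay when the sensor is exactly right with probability $1-\rho$, for any fixed $\rho>0$ (Theorem 2).
- For *global* uncertainty sets, which include the model of Wang and Zou, we learn a near-optimal policy from one trajectory, with a sample bound uniform in the delay and the discount factor (Theorem 3).
- For the model of Wang and Zou with a delay of two steps, the exact problem is undecidable at every fixed discount factor and radius (Theorem 4).

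### 1.1 Related Work

**Robust RL.** Single-trajectory guarantees now cover total variation sets (Jiao and Li, 2026) and $\chi^2$ sets (Mandal et al., 2025). Long-run robust MDPs with polytopic sets reduce to finite stochastic games (Chatterjee et al., 2024). These results assume immediate observation.

**Delayed MDPs.** State augmentation is developed in Altman and Nain (1992) and Katsikopoulos and Engelbrecht (2003), and M. Chen et al. (2023) give regret bounds. The transition kernel is not adversarial in these works.

**Games with Information Lag.** These games go back to the aiming and evasion problem (Isaacs, 1955). Scarf and Shapley (1957) derived recursive equations whose state includes a distribution over moves not yet observed, and we use this view of the state. Shmaya (2011) and Levy (2012) prove existence of values under delayed monitoring, and Fränzle et al. (2025) study randomized control under delay. We know of no earlier inapproximability theorem for a bounded lag.

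**Undecidability under Partial Observation.** The long-run value of a POMDP cannot be approximated (Madani et al., 2003), by an argument due to Freivalds (1981) and Condon and Lipton (1989). General robust POMDPs inherit this; see Latha et al. (2026) for their relation to partially observable games. Belly et al. (2025) prove undecidability of a qualitative objective in games that reveal the state with positive probability. These constructions keep part of the state hidden for arbitrarily long, which a bounded delay rules out.

We borrow from Condon and Lipton the repetition of a trial until a rare event decides it. Encoding counters in probabilities appears in Brázdil et al. (2006) and T. Chen et al. (2013), for exact problems. Our encoding must survive a large multiplicative error at every step.

## 2 Preliminaries

**Robust Markov Decision Process.** We have finite state and action spaces $\mathcal S,\mathcal A$, a cost $c(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, nominal transition laws $p_s^a$, and compact convex uncertainty sets $\mathcal P_s^a$. After seeing $(S_0,A_0,\dots,S_t,A_t)$, nature chooses the law of $S_{t+1}$ from $\mathcal P_{S_t}^{A_t}$. This is the dynamic model of Iyengar (2005). We denote nature's policy by $\kappa$ and write $\sigma_{\mathcal P}(v)=\max_{q\in\mathcal P}q^\top v$. All inputs to algorithms are rational.

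**Observation Delay.** A policy with delay $d$ draws $A_t$ from a distribution that depends only on $S_0,\dots,S_{t-d}$ and $A_0,\dots,A_{t-1}$. A policy is *blind* if it uses no states, so a blind policy is allowed under every delay. Define

$$V_\gamma^\pi(s)=\sup_\kappa\mathbb E_{\pi,\kappa}\Big[\sum_{t\ge0}\gamma^tc(S_t,A_t)\,\Big|\,S_0=s\Big],\qquad V^*_{\gamma,d}(s)=\inf_{\pi\text{ with delay }d}V^\pi_\gamma(s).$$

The long-run robust costs, which lie in $[0,1]$, are

$$g^\pi(s)=\limsup_{\gamma\uparrow1}(1-\gamma)V^\pi_\gamma(s),\qquad g_d(s)=\limsup_{\gamma\uparrow1}(1-\gamma)V^*_{\gamma,d}(s).$$

The continuation $\pi|s,a$ of $\pi$ after $(S_0,A_0)=(s,a)$ again has delay $d$. Conditioning on the first step gives

$$V_\gamma^\pi(s)=\mathbb E_{A_0}\Big[c(s,A_0)+\gamma\,\sigma_{\mathcal P_s^{A_0}}\big(V_\gamma^{\pi|s,A_0}\big)\Big].\tag{1}$$

**Remark 1 (Delays zero and one).** Suppose the sets are rational polytopes. For $d=0$ the problem is a finite turn-based stochastic game. For $d=1$ it is a finite stochastic game on the states $(S_{t-1},A_{t-1})$, in which the agent chooses $A_t$ while nature simultaneously chooses a vertex of the uncertainty set. In both cases $g_d$ is a limit (Bewley and Kohlberg, 1976) and is computable (Oliu-Barton, 2021).

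## 3 Global and Local Models for Uncertainty Set Construction

Let $\Delta(N)$ denote the distributions supported on $N\subseteq\mathcal S$. We consider two *global* models, with $R\in(0,1]$:

- $R$-contamination (Wang and Zou, 2021): $\mathcal P_s^a=(1-R)p_s^a+R\,\Delta(\mathcal S)$.
- Total variation: $\mathcal P_s^a=\{q\in\Delta(\mathcal S):d_{\rm TV}(q,p_s^a)\le R\}$. This set contains the previous one.

We also consider four *local* models:

- Local $R$-contamination: $\mathcal P_s^a=(1-R)p_s^a+R\,\Delta(N_s^a)$, where $R\in(0,1)$ and the neighborhoods $N_s^a\supseteq\operatorname{supp}p_s^a$ are given.
- KL: $\mathcal P_s^a=\{q:d_{\rm KL}(q\|p_s^a)\le R\}$, where $R>0$.
- Chi-square: $\mathcal P_s^a=\{q:\chi^2(q\|p_s^a)\le R\}$, where $R>0$.
- Total variation on the support: $\mathcal P_s^a=\{q\in\Delta(\operatorname{supp}p_s^a):d_{\rm TV}(q,p_s^a)\le R\}$, where $R\in(0,1)$.

In a global model nature can reach every state in one step. In a local model some transitions remain impossible, as they do under a bounded physical disturbance.

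## 4 Local Uncertainty Sets: Uncomputability

A two-counter machine is a finite program with two counters, initially zero. Each instruction increments a counter, or branches on whether a counter is zero and decrements it if not. Whether such a machine halts is undecidable (Minsky, 1967).

**Theorem 1 (Inapproximability).** *Fix a local model, a rational radius $R$ and a rational $\epsilon\in(0,1/2)$. From any two-counter machine one can compute a robust MDP of this model, with costs in $\{0,1\}$, and a state $s_0$ such that the following hold.*

*(a) If the machine halts, there are a blind policy $\pi$ and a constant $C$ with $(1-\gamma)V_\gamma^\pi(s_0)\le\epsilon+C(1-\gamma)$ for all $\gamma$.*

*(b) If it does not halt, then $(1-\gamma)V^*_{\gamma,2}(s_0)\ge1-\epsilon$ for all $\gamma$.*

*Hence, for every $d\ge2$, no algorithm distinguishes $g_d(s_0)\le\epsilon$ from $g_d(s_0)\ge1-\epsilon$. For local $R$-contamination, the nominal kernel can be taken deterministic.*

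The nominal kernel is part of the input, so more samples cannot help. By Remark 1, the threshold $d=2$ is exact for the two polytopic local models. The obstruction also applies to choosing actions.

**Corollary 1.** *Fix a local model, a rational radius and $d\ge2$. No algorithm outputs, for every instance, the distribution of the first action of some delay-$d$ policy with $g^\pi(s_0)\le g_d(s_0)+1/8$.*

Delay can be replaced by rare, non-adversarial sensor errors. A *sensor* is a known kernel $O(\cdot|s)$ on $\mathcal S$. At time $t$ the agent immediately receives a fresh reading drawn from $O(\cdot|S_t)$, and it may use all its past readings and actions.

**Theorem 2 (Rare Sensor Errors).** *For every rational $\rho\in(0,1)$, parts (a) and (b) of Theorem 1 remain true when the delay is replaced by a sensor, computed from the machine, with $O(s|s)\ge1-\rho$ for all $s$.*

### 4.1 Reduction Development

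Every state is revealed after two steps, so the machine's memory cannot be hidden in the state. We store it in nature's *probabilities*. At each step nature may emit one of finitely many symbols, and their probabilities form a vector of registers. The agent has not seen the last two symbols, so it can bet on them. Such a bet audits a linear inequality between two consecutive vectors.

The difficulty is that a bet has very good odds only when its inequality fails by a large factor $K$. Nature may therefore distort every register by a factor $K$ at every step. We deal with this in two stages.

First, we store a counter $n$ in a probability ratio of the form $\Lambda^{N2^{-n}}$, where the agent makes $N$ as large as it likes. A constant factor per step is then negligible while the counter is idle. An increment is a square root, which linear audits enforce only with an inexact exponent. This gives counters that can be held throughout the computation but compared only up to a factor of two.

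Second, such counters still allow multiplication up to a constant factor. That suffices to simulate the machine exactly in the exponent of a large base.

## 5 Global Uncertainty Sets: Robust Block Planning

In a global model nature can restart the process from the state that is worst for the agent's current plan. We show that the agent consequently loses little by periodically forgetting its history. Let $V^\pi_{\gamma,L}(s)$ be the worst-case discounted cost of the first $L$ steps, defined also for $\gamma=1$. Write $\hat V^\pi_{\gamma,L}$ for the same quantity when the sets are centered at estimates $\hat p_s^a$.

> **Algorithm 1: Robust Block Planning**
>
> **Input:** $R,d,\gamma,s_0,\epsilon,\delta$ and a behavior policy $\pi_b$.
>
> 1. Set $L=\lceil2/(R\epsilon)\rceil$ and $n=\lceil8L^2\epsilon^{-2}(|\mathcal S|+\log(2|\mathcal S||\mathcal A|/\delta))\rceil$.
> 2. Follow $\pi_b$ in the nominal MDP until every pair has $n$ recorded successors. Let $\hat p_s^a$ be the empirical law of the first $n$.
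> 3. Among $L$-step policies with delay $d$, find $\pi^{(0)}$ minimizing $\hat V^\pi_{\gamma,L}(s_0)$ and $\pi^{(1)}$ minimizing $\max_s\hat V^\pi_{\gamma,L}(s)$.
>
> **Output:** the policy $\hat\pi$ that runs $\pi^{(0)}$ for $L$ steps and then starts $\pi^{(1)}$ afresh every $L$ steps.

**Assumption 1.** The nominal state-action chain under $\pi_b$ is uniformly ergodic, with mixing time $t_{\rm mix}$ and smallest stationary probability $\mu_{\min}>0$.

**Theorem 3 (Finite-Time Error Bound).** *Consider either global model and any delay $d$.*

*(a) Under Assumption 1, for all $\gamma,\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ Algorithm 1 uses*

$$O\left(\frac{|\mathcal S|+\log(2|\mathcal S||\mathcal A|/\delta)}{\mu_{\min}R^2\epsilon^4}+\frac{t_{\rm mix}}{\mu_{\min}}\log\frac{2|\mathcal S||\mathcal A|}{\delta}\right)$$

*transitions, and $(1-\gamma)\big(V_\gamma^{\hat\pi}(s_0)-V^*_{\gamma,d}(s_0)\big)\le\epsilon$. Step 3 consists of two linear programs with $(2|\mathcal S||\mathcal A|)^{O(L)}$ variables and constraints.*

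*(b) The quantity $g_d(s)$ is a limit, does not depend on $s$, and can be computed to any accuracy. For every $L\ge1$,*

$$0\le\frac1L\min_{\pi\text{ with delay }d}\ \max_{s'}V^\pi_{1,L}(s')-g_d(s)\le\frac1{RL}.$$

Part (b) uses only that the sets are polytopes containing an $R$-contamination set. It therefore also covers 1-Wasserstein balls of positive radius on a finite metric space.

Without delay, the contamination problem is solved exactly by a finite Q-table. The next theorem excludes any exact method once $d\ge2$.

**Theorem 4 (Exact Undecidability).** *Fix rationals $\gamma,R\in(0,1)$ and $d\ge2$. Given an MDP with global $R$-contamination, a state $s_0$ and a rational $v$, it is undecidable whether $V^*_{\gamma,d}(s_0)\le v$.*

## 6 Conclusion

Two steps of delay separate the standard uncertainty models. Unrestricted contamination and total variation remain learnable uniformly in the horizon. For KL, $\chi^2$ and local contamination, the long-run robust cost cannot be approximated by any algorithm.

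**Limitations:** Theorem 1 concerns worst-case instances with extremely long horizons. At a fixed discount factor, truncation still approximates the value. The negative results use nature's ability to react to the history. Algorithm 1 stores a model and takes time exponential in $1/(R\epsilon)$. We do not know whether $(1-\gamma)V^*_{\gamma,d}$ always converges for local models.

# Supplementary Materials

## A Proof of Theorem 1: Inapproximability

### A.1 Approximate Counters

A *counter program* is a finite directed graph with a start node and a final node, together with finitely many counters that start at zero. Each edge carries one instruction: $\mathrm{skip}$, $\mathrm{reset}(n)$, $\mathrm{inc}(n)$ or $\mathrm{check}(m,n)$. A *run* is any path from the start node to the final node. Checks neither change the counters nor block the path.

We use the same letter for a counter and its current value. An occurrence of $\mathrm{check}(m,n)$ is *true* if $1\le m\le n$, and *grossly false* if $m\ge2n$.

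**Lemma 1.** *From a two-counter machine one can compute a counter program with the following properties. If the machine halts, some run has only true checks. Otherwise, every run contains a grossly false check.*

*Proof.* Call a run *tolerable* if it has no grossly false check.

**1. Multiplication.** For a fixed positive integer $h$, let $\mathrm{Mult}(n_1,n_2,y,h)$ be the following fragment, with scratch counters $i,j$.

- Reset $i$ and $y$.
- Repeat any number of times:
  - Increment $i$ and reset $j$.
  - Repeat any number of times: increment $j$ once and increment $y$ exactly $h$ times.
  - Execute $\mathrm{check}(j,n_2)$ and $\mathrm{check}(n_2,j)$.
- Execute $\mathrm{check}(i,n_1)$ and $\mathrm{check}(n_1,i)$.

In a tolerable run, the final $i$ satisfies $n_1/2<i<2n_1$, and each inner loop ends with $n_2/2<j<2n_2$. Thus

$$hn_1n_2/4<y<4hn_1n_2.$$

If $n_1,n_2\ge1$, the fragment can be traversed with only true checks and $y=hn_1n_2$.

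**2. Comparison.** To *require* $n_1n_2<n_3n_4$ means to execute $\mathrm{Mult}(n_1,n_2,y,32)$, then $\mathrm{Mult}(n_3,n_4,z,1)$, then $\mathrm{check}(y,z)$. In a tolerable run,

$$8n_1n_2<y<2z<8n_3n_4,$$

so the required inequality holds. Conversely, if the four counters are positive and $32n_1n_2\le n_3n_4$, all the checks can be made true. A counter holding $1$ supplies missing factors. To *guess* a counter means to reset it and increment it any number of times.

**3. Simulation.** The program first guesses $B$, incrementing it at least twice. It represents a machine counter of value $v$ by two counters with

$$\mathrm{lo}\le B^{v+1}\le\mathrm{hi}.\tag{2}$$

It follows the control graph of the machine using the fragments below. Primed counters are freshly guessed and then exchange roles with the unprimed ones. The node of the program records which copies are current.

| Machine step | Requirements |
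|---|---|
| Initialization | $\mathrm{lo}'<B$ and $B<\mathrm{hi}'$ |
| Increment | $\mathrm{lo}'<\mathrm{lo}\cdot B$ and $\mathrm{hi}\cdot B<\mathrm{hi}'$ |
| Zero branch | $\mathrm{hi}<B\cdot B$ |
| Nonzero branch and decrement | $B<\mathrm{lo}$, $\ \mathrm{lo}'\cdot B<\mathrm{lo}$ and $\mathrm{hi}<\mathrm{hi}'\cdot B$ |

The final node corresponds to halting. In a tolerable run, (2) holds by induction. The zero branch then forces $v=0$, and the nonzero branch forces $v\ge1$. A tolerable run therefore follows the actual computation, and the machine halts.

Conversely, suppose the machine halts in $T$ steps. Take $B=32^{T+2}$. At the $j$-th update of a machine counter, with initialization counted as the first, guess

$$\mathrm{lo}'=32^{-j}B^{v+1},\qquad \mathrm{hi}'=32^jB^{v+1},$$

where $v$ is its new value. Since $j\le T+1$, these are positive integers, and every requirement holds with a margin of at least a factor $32$. ∎

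### A.2 Audit Systems

An *audit system* is a finite rooted directed graph with $k$ *registers*. Each edge carries finitely many inequalities $\ell(x,x')\le r(x,x')$. Here $x,x'\in\mathbb R^k$ are the registers before and after the edge, and $\ell,r$ are affine with nonnegative rational coefficients and constant terms.

Let $\mathcal T$ be a prefix-closed set of paths from the root. A *response* on $\mathcal T$ assigns a vector $x_w\in[0,\infty)^k$ to each $w\in\mathcal T$, with $x_\emptyset=0$. It is *$K$-feasible* if

$$\ell(x_w,x_{we})\le K\,r(x_w,x_{we})$$

for every path $we\in\mathcal T$ and every inequality of its last edge $e$.

**Lemma 2.** *From a counter program and an integer $K\ge2$ one can compute an audit system, with $k$ independent of $K$, such that the following hold.*

*(a) If some run has only true checks, then some finite $\mathcal T$ has no $K$-feasible response.*

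*(b) If every run contains a grossly false check, there is a $1$-feasible response on all paths with values in $[0,1]^k$.*

*Proof.* Put $\Lambda=K^{100}$. The *working* registers are:

- a reference $Z$, a flag $F$ and a temporary register $Y$;
- two master registers $H_*,G_*$;
- a pair $H_n,G_n$ for each counter $n$.

There are three further registers $T_1,T_2,T_3$. The graph has five parts.

**1. Opening.** The only edge from the root carries $1\le Z'$, and $X'\le1$ for every working register $X$.

**2. Pump.** At the next node there is a loop. It carries $Z'\le Z/\Lambda$ and $Z/\Lambda\le Z'$. It also carries $X'\le X$ for each $H$-register, and $X'\le X/\Lambda^2$ for each $G$-register and for $F,Y$. A skip edge, as defined next, leads from this node to the start of the program.

**3. Program.** Replace the instructions by assignments:

$$\begin{aligned}
\mathrm{reset}(n):&\quad H_n\leftarrow H_*,\quad G_n\leftarrow G_*;\\
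\mathrm{inc}(n):&\quad H_n\leftarrow\sqrt{H_nZ}\ \text{ (twice)},\quad G_n\leftarrow\sqrt{ZG_n};\\
\mathrm{check}(m,n):&\quad F\leftarrow\max\{F,\sqrt{H_nG_m}\}.
\end{aligned}$$

Each square root is first stored in $Y$. Every instruction thus becomes a chain of edges of the following kinds.

- A copy $X\leftarrow X_1$ carries $X'\le X_1$.
- The assignment $F\leftarrow\max\{F,Y\}$ carries $F'\le F+Y$.
- A square root $Y\leftarrow\sqrt{X_1X_2}$ puts no restriction on $Y'$. The factors are ordered as displayed above.
- A skip assigns nothing.

Each of these edges also carries $Z\le Z'$, and $X'\le X$ for every working register that it does not assign.

**4. Closing.** An edge from the final node to a dead end carries $Z\le F$.

**5. Side branches.** Each square-root edge ends at a node of its own. From that node, an extra edge carries

$$T_1'\le X_1,\qquad Y\le T_2',\qquad T_3'\le X_2.$$

It leads to a new node whose only outgoing edge is a loop carrying

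$$T_1'\le T_1/\Lambda^2,\qquad T_2/\Lambda\le T_2',\qquad T_3'\le T_3.$$

Both edges also carry $T_2'\le T_1'+T_3'$.

*Proof of (b).* Set all working registers to $1$ at the opening. Perform the pump and all assignments exactly. On a side branch, satisfy the displayed inequalities with equality. Set unused registers to zero. All values stay in $[0,1]$.

On a side branch, $T_2=\sqrt{T_1T_3}\le T_1+T_3$. Only the closing inequality remains to be verified. If the pump was taken $N$ times, then after each instruction

$$Z=\Lambda^{-N},\qquad H_n=Z\Lambda^{N4^{-n}},\qquad G_n=Z\Lambda^{-N2^{-n}}.$$

A path that reaches the closing edge has completed a run, so it has executed some $\mathrm{check}(m,n)$ with $m\ge2n$. At that moment $\sqrt{H_nG_m}\ge Z$. Hence $F\ge Z$ from then on.

*Proof of (a).* Fix a run with only true checks, and let $N\ge1$. The *main path* consists of the opening, $N$ pumps, the skip edge, this run and the closing edge. Let $\mathcal T$ contain its prefixes, together with all side branches from it that take their loop at most $N$ times.

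Suppose a $K$-feasible response exists. Let $Z_0$ be the value of $Z$ after the pumps. At that point,

$$Z_0\ge K^{-N-1}\Lambda^{-N},\qquad H\le K^{N+1},\qquad G,F\le K^{N+1}\Lambda^{-2N},$$

for all $H$- and $G$-registers. Since $K^{2N+2}\le\Lambda^{0.04N}$, this gives

$$H\le Z_0\Lambda^{1.04N},\qquad G,F\le Z_0\Lambda^{-0.96N}.\tag{3}$$

At a later position on the main path, say that $X$ has *level at most $\alpha$* if $X\le Z_0\Lambda^{\alpha N+C}$. Here $\alpha$ and $C$ may depend on the position within the run, but not on $N$ or on the response.

Holding or copying a register costs at most a factor $K$, and taking a maximum costs at most $2K$. These operations change only $C$. In particular, $Z$ always has level at most $0$.

Consider a square root whose factors have levels at most $\alpha$ and $\beta$, where $0\le\alpha-\beta\le2$. Enter its side branch and take the loop $j=\lfloor(\alpha-\beta)N/2\rfloor\le N$ times. Feasibility gives

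$$T_1\le K^{j+1}\Lambda^{-2j}X_1,\qquad T_3\le K^{j+1}X_2,\qquad K^{-j-1}\Lambda^{-j}Y\le T_2\le K(T_1+T_3).$$

Therefore, at the branching node,

$$Y\le K^{2j+3}\big(\Lambda^{-j}X_1+\Lambda^jX_2\big).$$

Both terms in parentheses have level at most $(\alpha+\beta)/2$, and $K^{2j}\le\Lambda^{(\alpha-\beta)N/100}$. Hence

$$Y\text{ has level at most }0.51\alpha+0.49\beta.\tag{4}$$

By (3), (4) and induction along the run, $H_n$ has level at most $1.04\cdot0.51^{2n}$, and $G_n$ has level at most $-0.96\cdot0.49^n$. The condition $0\le\alpha-\beta\le2$ holds at every use of (4).

At a true check we have $1\le m\le n$, so the computed root has level at most

$$0.51\cdot1.04\cdot0.51^{2n}-0.49\cdot0.96\cdot0.49^m\le0.49^m\,(0.54\cdot0.54^m-0.47)<0.$$

The run is finite, so $F$ ends with level at most $-\zeta$ for some $\zeta>0$ independent of $N$.

Let $T$ be the number of edges on the main path after the pumps, which is also independent of $N$. Just before the closing edge, $Z\ge K^{-T}Z_0$. The closing inequality now gives $K^{-T}\le K\Lambda^{-\zeta N+C}$, which is false for large $N$. ∎

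### A.3 Building Blocks

Each local model provides three kinds of transition.

- A *wire* has one possible successor.
- An *emitter* has possible successors $0,1,\dots,k$. For some rational $\eta>0$, nature may choose any law with $q_i\le\eta$ for all $i\ge1$.
- A *coin* has possible successors $0,1$. The largest probability that nature can give to $1$ is a fixed computable number $\theta\in(0,1)$.

For local contamination, take the nominal law to be the point mass at $0$ and the neighborhood to be the listed successors. Then $\eta=R/k$ and $\theta=R$.

For the other models, a point mass is a wire. For an emitter, take $p=(1-k\eta,\eta,\dots,\eta)$. Every law $q$ in question satisfies $q\le p/(1-k\eta)$ entrywise. Its KL, $\chi^2$ and total variation distances from $p$ are therefore at most $k\eta/(1-k\eta)$, which is at most $R$ for small $\eta$. For a coin, take $p=(1-\eta',\eta')$ with $\eta'>0$ so small that the point mass at $1$ lies outside the ball. The distance is continuous and strictly increasing in $q_1\ge\eta'$, so $\theta$ lies in $(0,1)$ and is computable.

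Fix a rational $\lambda$ with $0<\lambda\le\frac12\min\{\theta,1-\theta\}^2$.

**Lemma 3.** *For rationals $b_+,b_-\in[0,1/2]$, one can build an acyclic* lottery *from wires and coins that ignores the agent's actions, ends in* WIN, LOSE *or* IDLE, *and has the following properties.*

*(a) For every policy of nature, $\Pr(\mathrm{WIN})\ge\lambda b_+$ and $\Pr(\mathrm{LOSE})\le b_-$.*

*(b) If nature uses probability $\theta$ at every coin, then $\Pr(\mathrm{WIN})\le b_+$ and $\Pr(\mathrm{LOSE})\ge\lambda b_-$.*

*Proof.* For positive $b_-$ and $b_+$, compute integers $i,j\ge1$ with

$$\theta^2b_-\le\theta^i\le b_-,\qquad(1-\theta)^2b_+\le(1-\theta)^j\le b_+.$$

First toss up to $i$ coins. Go to LOSE if all show $1$, and move to a second stage at the first $0$. In the second stage toss up to $j$ coins. Go to WIN if all show $0$, and to IDLE at the first $1$. If $b_-=0$, omit the first stage. If $b_+=0$, replace the second stage by IDLE.

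The first stage leads to LOSE with probability at most $\theta^i\le1/2$. Once reached, the second stage leads to WIN with probability at least $(1-\theta)^j$. Both bounds are equalities when nature uses $\theta$. The claims follow. ∎

### A.4 Construction of the Robust MDP

Apply Lemmas 1 and 2 with $K=\lceil(\lambda\epsilon)^{-2}\rceil$. Call $0,1,\dots,k$ the *symbols*. Put $y_0=0\in\mathbb R^k$, and let $y_i$ be $1/\eta$ times the $i$-th unit vector.

The states are IDLE, WIN, LOSE, the lottery states, and the triples $(e,u,u')$ consisting of an edge and two symbols. The initial state $s_0$ is IDLE. The states WIN and LOSE are absorbing. The cost is $0$ at WIN and $1$ elsewhere.

The actions are the edges, the inequalities and a waiting action. They act as follows.

- At IDLE, the opening edge $e$ uses an emitter whose successor $u'$ is $(e,0,u')$.
- At $(e,u,u')$, an edge $e'$ that continues $e$ uses an emitter whose successor $u''$ is $(e',u',u'')$.
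- At $(e,u,u')$, an inequality $\ell\le r$ of $e$ is an *audit*. It leads by a wire to the lottery with
$$b_+=\omega\lambda\epsilon\,\ell(y_u,y_{u'}),\qquad b_-=\omega\,r(y_u,y_{u'}).$$
Here $\omega>0$ is a single rational, small enough that all these numbers are at most $1/2$.
- Every other action at IDLE or at a triple leads by a wire to IDLE.

Since $\ell$ and $r$ are affine, the expectations of $b_+$ and $b_-$ depend only on $\mathbb Ey_u$ and $\mathbb Ey_{u'}$.

### A.5 The Machine Halts

Take $\mathcal T$ from Lemma 2(a). Responses on $\mathcal T$ with values in $[0,1/\eta]^k$ form a compact convex set. At each of them, at least one of the finitely many affine functions $\ell(x_w,x_{we})-Kr(x_w,x_{we})$ is positive. By compactness and the minimax theorem, there are $c_*>0$ and a distribution $\nu$ on pairs (a path $we\in\mathcal T$, an inequality of $e$) such that every such response satisfies

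$$\mathbb E_\nu\,\ell(x_w,x_{we})\ge K\,\mathbb E_\nu\,r(x_w,x_{we})+c_*.\tag{5}$$

The agent plays independent rounds. In each round it draws a pair from $\nu$, plays the path, audits the inequality and waits. All rounds have the same length $\tau$, large enough for every lottery to finish. Conditioning on the agent's own past actions expresses this as a blind policy $\pi$.

Fix any policy of nature, and condition on the history before a round that starts at IDLE. For nonempty $w\in\mathcal T$, let $x_w$ be the expectation of $y_{u'}$ for the last symbol $u'$ when the agent plays $w$. Nature sees only the actions already played, so this expectation does not depend on the rest of the agent's draw. Thus $x$ is a response with values in $[0,1/\eta]^k$.

By Lemma 3(a), (5) and $\lambda^2\epsilon K\ge1/\epsilon$, the outcome of the round satisfies

$$\Pr(\mathrm{WIN})\ge\omega\lambda^2\epsilon\,\mathbb E_\nu\ell\ge\frac{\omega}{\epsilon}\,\mathbb E_\nu r+p_*\ge\frac{\Pr(\mathrm{LOSE})}{\epsilon}+p_*,$$

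where $p_*=\omega\lambda^2\epsilon c_*>0$.

Summing over rounds, the probability of ever reaching LOSE is at most $\epsilon$. The expected time to absorption is at most $\tau/p_*$. Both bounds are uniform over nature's policies, so

$$(1-\gamma)V_\gamma^\pi(s_0)\le\epsilon+(1-\gamma)\tau/p_*.$$

### A.6 The Machine Does Not Halt

Let $x$ be the response from Lemma 2(b). Nature uses $\theta$ at every coin. When the edges played since the last visit to IDLE form the path $w$, it emits symbol $i\ge1$ with probability $\eta x_w(i)$. This is allowed because $x_w\in[0,1]^k$.

Generate the transition into $S_t$ using an independent uniform variable $\xi_t$. Under any policy with delay $2$, the actions $A_0,\dots,A_t$ are functions of $\xi_1,\dots,\xi_{t-2}$ and the agent's own randomness.

Fix a time $t$, a path $we$ of length $j\ge1$, and an inequality $\ell\le r$ of $e$. Let $E$ be the event that $S_{t-j}$ is IDLE, the next $j$ actions spell $we$, and $A_t$ audits this inequality.

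If $j\ge2$, then $E$ is independent of $(\xi_{t-1},\xi_t)$, which generate the two symbols in $S_t=(e,u,u')$. If $j=1$, then $E$ is independent of $\xi_t$, and $u=0$. In both cases, whenever $\Pr(E)>0$,

$$\mathbb E[y_u\mid E]=x_w,\qquad\mathbb E[y_{u'}\mid E]=x_{we}.$$

By Lemma 3(b) and $1$-feasibility, the lottery that follows satisfies

$$\Pr(\mathrm{WIN}\mid E)\le\omega\lambda\epsilon\,\ell(x_w,x_{we})\le\omega\lambda\epsilon\,r(x_w,x_{we})\le\epsilon\Pr(\mathrm{LOSE}\mid E).\tag{6}$$

Every absorption results from exactly one audit. Multiplying (6) by $\Pr(E)$ and summing over all such events shows that WIN is reached with probability at most $\epsilon$. The normalized cost is therefore at least $1-\epsilon$ for every $\gamma$. This proves Theorem 1. ∎

### A.7 Proof of Corollary 1

Take $\epsilon=1/16$ and add a new initial state. One action leads by a wire to an absorbing state of cost $1/2$, and all other actions lead by wires to IDLE. Let $b$ be the probability of the first of these actions under a policy with $g^\pi\le g_d+1/8$.

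If the machine halts, then $b/2\le3/16$, so $b\le3/8$. Otherwise, $b/2+15(1-b)/16\le5/8$, so $b\ge5/7$. Computing $b$ would decide halting. ∎

## B Proof of Theorem 2: Rare Sensor Errors

Use the construction of Appendix A. At a triple $(e,u,u')$, the sensor replaces $(u,u')$ by a uniformly random pair of symbols with probability $\rho$. In all other cases it reports the true state. At a triple, each reading with the correct edge has probability in $[\zeta,1]$, where $\zeta=\rho/(k+1)^2$.

The blind policy of Appendix A.5 is unaffected. In Appendix A.6, consider an audit. Condition on the history before its one or two symbols were emitted, and on all readings and actions up to the audit.

By Bayes' rule, the conditional law of these symbols is their emission law multiplied by at most two sensor likelihoods and then normalized. The action probabilities cancel because they depend only on readings and actions. The conditional law therefore has density in $[\zeta^2,\zeta^{-2}]$ with respect to the emission law.

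Since $\ell$ and $r$ are nonnegative, the outer inequality in (6) holds with $\zeta^{-4}\epsilon$ in place of $\epsilon$. The number $k$ does not depend on $K$, so we may run the construction with accuracy $\zeta^4\epsilon$. ∎

## C Proof of Theorem 3: Finite-Time Analysis of Robust Block Planning

All policies in this section have delay $d$, and we write $V^*=V^*_{\gamma,d}$.

### C.1 The Cost of Forgetting

Let $m=\min_sV^*(s)$ and $U=\inf_\pi\max_sV_\gamma^\pi(s)$, so that $m\le U\le1/(1-\gamma)$. Every continuation value vector in (1) has all entries at least $m$ and some entry at least $U$. The uncertainty set contains the $R$-contamination set, so (1) gives

$$m\ge\gamma\big((1-R)m+RU\big).$$

Equivalently, $\gamma R(U-m)\le(1-\gamma)m$. Adding $(1-\gamma)(U-m)$ to both sides yields $(1-\gamma+\gamma R)(U-m)\le1$. Hence

$$U-m\le1/R.\tag{7}$$

Iterating (1) also gives $V_\gamma^\pi(s)\ge V^\pi_{\gamma,L}(s)+\gamma^Lm$. It follows that

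$$W_0:=\min_\pi V^\pi_{\gamma,L}(s_0)\le V^*(s_0)-\gamma^Lm,\qquad W_1:=\min_\pi\max_sV^\pi_{\gamma,L}(s)\le U-\gamma^Lm.$$

The block policy built from these two minimizers has cost at most $\tilde V=W_0+\gamma^LW_1/(1-\gamma^L)$. By (7),

$$0\le(1-\gamma)\big(\tilde V-V^*(s_0)\big)\le\frac{(1-\gamma)\gamma^L}{1-\gamma^L}(U-m)\le\frac1{RL}.\tag{8}$$

As $\gamma\uparrow1$, the quantity $(1-\gamma)\tilde V$ tends to $L^{-1}\min_\pi\max_sV^\pi_{1,L}(s)$. Since $L$ is arbitrary, (8) proves convergence, independence of the initial state and the inequality in (b). Computability follows from the next subsection.

### C.2 Linear Programs

We use the sequence form of Koller et al. (1994). For a history $h=(s_0,a_0,\dots,s_t,a_t)$ with $t<L$, let $y(h)$ be the product of the agent's action probabilities along $h$. Policies with delay $d$ correspond to the nonnegative arrays satisfying:

- $y(\emptyset)=1$;
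- $\sum_ay(h,s,a)=y(h)$;
- $y(h)$ does not depend on the last $d$ states of $h$.

Introduce variables $v(h,s)$, equal to zero when $h$ has $L$ steps, and otherwise subject to

$$v(h,s)\ge\sum_a\Big[y(h,s,a)c(s,a)+\gamma\,\sigma_{\mathcal P_s^a}\big(v(h,s,a,\cdot)\big)\Big].$$

The function $\sigma_{\mathcal P_s^a}$ is monotone and positively homogeneous. By (1), the least solution therefore has $v(\emptyset,s)=V^\pi_{\gamma,L}(s)$. For both models, linear programming duality represents the epigraph of $\sigma_{\mathcal P_s^a}$ with $O(|\mathcal S|)$ variables and linear constraints. Minimizing $v(\emptyset,s_0)$ or $\max_sv(\emptyset,s)$ gives the two programs.

### C.3 Estimation Error

Put $\zeta=\epsilon/(4L)$. The first $n$ successors of a pair are independent draws from $p_s^a$. By Hoeffding's inequality and a union bound over pairs and subsets of $\mathcal S$,

$$\Pr\Big(\max_{s,a}d_{\rm TV}(\hat p_s^a,p_s^a)>\zeta\Big)\le|\mathcal S||\mathcal A|\,2^{|\mathcal S|}e^{-2n\zeta^2}\le\delta/2.$$

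On the complementary event, the true and estimated sets are within Hausdorff distance $\zeta$ in total variation. For contamination, use the same contaminating law in both sets. For total variation balls, move a point of one ball toward the center of the other.

Let $\Gamma=(1-\gamma^L)/(1-\gamma)$. All values within a block lie in $[0,\Gamma]$, so induction in (1) gives $|V^\pi_{\gamma,L}-\hat V^\pi_{\gamma,L}|\le L\zeta\Gamma$ for every $\pi$. Each computed block policy thus loses at most $2L\zeta\Gamma$. Summing over the discounted blocks and using (8),

$$(1-\gamma)\big(V_\gamma^{\hat\pi}(s_0)-V^*(s_0)\big)\le\frac1{RL}+2L\zeta\le\epsilon.$$

Finally, Li et al. (2020, Lemma 5) show that if $T\ge443\,t_{\rm mix}\mu_{\min}^{-1}\log(8|\mathcal S||\mathcal A|/\delta)$, then with probability at least $1-\delta/2$ every pair is visited at least $T\mu_{\min}/2$ times in $T$ steps. Taking also $T\ge2n/\mu_{\min}$ proves (a). ∎

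## D Proof of Theorem 4: Exact Undecidability

We reduce from the following undecidable problem (Paz, 1971; see Gimbert and Oualhadj, 2010). The input consists of rational stochastic matrices $(M_\alpha)_{\alpha\in\Sigma}$ on a finite set $Q$, a state $q_*\in Q$, a set $F\subseteq Q$ and a rational $\tau\in[0,1]$. For a word $w$, let $x_w$ be the law obtained by applying its matrices in order, starting from $q_*$. The question is whether

$$x_w(F)\le\tau\quad\text{for every word }w.\tag{9}$$

**Construction.** Let $\mathcal A=\Sigma\times Q$. For actions $a=(b,q)$ and $a'=(b',q')$, and for all $\alpha,\beta\in\Sigma$ and $z\in Q$, define *tests* $h(a,a')\in[-1,1]$ by

$$\pm\mathbf 1\{b=\alpha\}\Big(\mathbf 1\{b'=\beta,\ q'=z\}-\frac{M_\beta(q,z)}{|\Sigma|}\Big)\qquad\text{and}\qquad\mathbf 1\{b=\alpha\}\big(\mathbf 1\{q\in F\}-\tau\big).$$

Put $\gamma'=\gamma(1-R)$. The nominal kernel is deterministic.

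| State | Cost of action $a=(b,q)$ | Nominal successor |
|---|---|---|
| $s_0$ | $0$ | $s_1$ |
| $s_1$ | $-\mathbf 1\{q=q_*\}$ | $\bot$ |
| a test $h$ | $\gamma'$ | $(h,a)$ |
| $(h,\tilde a)$ | $h(\tilde a,a)-1$ | $\bot$ |
| $\bot$ | $0$ | $\bot$ |

An affine change of the costs and the threshold puts the costs in $[0,1]$. We claim that $V^*_{\gamma,d}(s_0)\le-\gamma'$ if and only if (9) holds. Write $A_t=(b_t,q_t)$.

**Suppose (9) holds.** Consider the blind policy that draws the letters $b_t$ independently and uniformly. It sets $q_0=q_1=q_*$ and, for $t\ge2$, draws $q_t$ afresh from $x_{b_2\cdots b_t}$. For every test and every $t\ge1$,

$$\mathbb E[h(A_t,A_{t+1})\mid A_0,\dots,A_{t-1}]\le0.$$

For each continuation of this policy at a time $t\ge1$, compute its value under the nominal kernel with discount $\gamma'$. This value is $0$ at $\bot$. At a test it is $\gamma'$ times the conditional expectation above, and at every other state it is nonpositive. Its maximum over states is therefore $0$.

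These values consequently satisfy (1), because the contamination term vanishes. By contraction, (1) has a unique bounded solution over the continuations of a fixed policy, so they are the robust values. Since $q_1=q_*$, the value at $s_0$ at time zero is $-\gamma'$.

**Suppose $V^*_{\gamma,d}(s_0)\le-\gamma'$.** Policies with delay $d$ form a compact set in the product topology, and discounting makes $V_\gamma^\pi$ continuous. Some policy $\pi$ therefore attains the infimum.

Call nature *passive* if it always directs the contamination to $\bot$. Against passive nature the cost is $-\gamma'\Pr(q_1=q_*)$, because $A_1$ does not depend on $S_1$. Thus $q_1=q_*$ almost surely, and passive play is a best response to $\pi$.

Fix $t\ge1$ and a history through $A_{t-1}$ that has positive probability under passive play. Let nature direct the contamination to a test $h$ at this history and remain passive elsewhere. Since $d\ge2$, neither $A_t$ nor $A_{t+1}$ depends on $S_t$ or later states. The expected cost changes by

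$$\Pr(\text{history})\,R\,\gamma^t\gamma'\,\mathbb E[h(A_t,A_{t+1})\mid\text{history}].$$

Every such conditional expectation is therefore nonpositive. It is zero for tests of the first kind, which come with both signs.

Sum these equalities over histories with a given string of letters, and for $t=1$ also sum over $\alpha$. Induction on $t$ gives, under passive play,

$$\Pr(b_2\cdots b_t=w,\ q_t=z)=|\Sigma|^{-|w|}x_w(z).$$

Summing the tests of the second kind in the same way gives $x_w(F)\le\tau$ for every word $w$. This is (9). ∎
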